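# Robust Network Design under Symmetric Hose Demand Uncertainty: The Factor Two for Dynamic Routing Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider capacity design with splittable flows in undirected networks under symmetric hose demands. The compact formulation of Altın, Yaman and Pınar avoids metric inequalities because it fixes the routing before the demand is known. This costs at most twice as much as dynamic routing, where the flows may depend on the demand. We prove that the factor two is tight. We also prove that, unless P = NP, no polynomial-time algorithm approximates the minimum linear cost under dynamic routing, or the worst-case congestion of a given network, within any constant factor below two. This holds even with unit hose bounds. The approximation threshold of both problems is therefore exactly two, and the compact linear formulation attains it. Both lower bounds extend to network loading with one facility type and general hose bounds.

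**Keywords:** *Network Loading Problem, hose model, dynamic routing, metric inequalities, hardness of approximation.*

## 1 Introduction

Given an undirected graph and a bound on the total traffic of each terminal, the robust Network Loading Problem under hose uncertainty ($NLP_{hose}$) asks for a cheapest installation of facilities that supports every demand within those bounds. Altın, Yaman and Pınar [3] showed that the flow variables can be projected out one commodity at a time, so that cut inequalities replace the metric inequalities of the deterministic problem. Their decomposition relies on *static* routing, in which each commodity is split over its paths in fixed proportions. With *dynamic* routing the metric inequalities return [15]. In this paper we determine how much is lost by avoiding them, and whether any tractable model loses less.

It has long been known that the loss is at most a factor of two. The argument goes back to Valiant and Brebner [22]. For linear costs a tree already achieves this factor [8, 11], and the best tree is optimal among static single-path routings [10].

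The known lower bounds concern other models. Dynamic routing is coNP-hard in directed graphs [11] and for single-source hose demands in undirected graphs [6]. For general demand polyhedra it has no constant-factor approximation unless P = NP [1]. For asymmetric hose demands, static routing can cost a factor $\Omega(\log |V|)$ more than dynamic routing [9]. Jyothi et al. [13] point out that the complexity of finding a worst-case traffic matrix is unknown when all terminals communicate, and they use a heuristic. For the symmetric model we know of no earlier hardness result, and of no lower bound matching the factor two.

Our main contribution is that two is the exact approximation threshold of dynamic routing in the symmetric model, both for linear cost and for congestion. Our second contribution is that the worst-case ratio between static and dynamic routing is exactly two, without any complexity assumption.

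The main obstacle is that a symmetric hose polytope cannot forbid any pair of terminals from communicating. A reduction cannot encode a formula in the demand polyhedron, as is done in [1]. Instead, it has to build a network that routes *all* unintended demands almost perfectly. We obtain such a network from random hypergraphs that have no approximate symmetries, and we combine it with a two-prover game.

Section 2 defines the problem and states the results. Section 3 proves three lemmas, and Section 4 constructs and analyzes the network. We conclude in Section 5.

## 2 Problem Definition

Let $G=(V,E)$ be a connected undirected graph with terminals $W\subseteq V$, hose bounds $b_i>0$ and unit capacity costs $p_e\ge0$. Demands are indexed by unordered pairs of terminals, and

$$D_{hose}=\Big\{d\ge 0:\ \sum_{j\ne i}d_{ij}\le b_i\ \ \forall i\in W\Big\}.$$

Let $Y_{dyn}$ be the set of capacity vectors $y\in\mathbb R_+^E$ in which every $d\in D_{hose}$ has a feasible fractional multicommodity flow. Every such $y$ satisfies the *metric inequalities*

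$$\ell\cdot y\ \ge\ \sum_{\{i,j\}}d_{ij}\,\mathrm{dist}_\ell(i,j)\qquad\forall \ell\in\mathbb R^E_+,\ d\in D_{hose}. \tag{1}$$

Let $Y_{stat}\subseteq Y_{dyn}$ consist of the vectors $y$ for which there are unit $i$–$j$ flows $f^{ij}$ with $\sum d_{ij}|f^{ij}_e|\le y_e$ for all $e\in E$ and $d\in D_{hose}$. By [3], $y\in Y_{stat}$ if and only if some $\lambda\ge0$ satisfies

$$\sum_{i\in W}b_i\lambda_i^e\le y_e\quad\forall e\in E,\qquad \sum_{e\in\delta(S)}(\lambda_i^e+\lambda_j^e)\ge1\quad\forall S\subset V,\ i\in W\cap S,\ j\in W\setminus S. \tag{2}$$

Write $z_{dyn}$ and $z_{stat}$ for the minima of $p\cdot y$ over $Y_{dyn}$ and $Y_{stat}$. The *congestion* of $y$ is the least $c$ with $cy\in Y_{dyn}$. In $NLP_{hose}$ the vector $y\in Y_{stat}$ must be assembled from integer numbers of facilities. Its *dynamic version* has $Y_{dyn}$ in place of $Y_{stat}$.

We first recall the known upper bound.

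**Proposition 1.** *If $y\in Y_{dyn}$, then $2y\in Y_{stat}$.*

*Proof.* Route the demand $d_{ij}=b_ib_j/b(W)$ within $y$, and let $f^{ij}$ be the corresponding unit flows, with $f^{ii}=0$. Put $\lambda^e_i=\sum_k b_k|f^{ik}_e|/b(W)$. Then $\sum_ib_i\lambda^e_i\le2y_e$. A cut that separates $i$ from $j$ separates each $k$ from one of them, so the cut inequalities in (2) hold. ∎

Linear programming over (2) therefore approximates $z_{dyn}$ and the congestion within a factor of two in polynomial time. Our results are the following.

**Theorem 1.** *Fix $\eta\in(0,1)$. Given $(G,W,b,p)$ and a vector $y^0\ge 0$ with $p\cdot y^0>0$, it is NP-hard to distinguish between*

*(a) $y^0\in Y_{dyn}$, and*

*(b) $z_{dyn}\ge(2-\eta)\,p\cdot y^0$,*

*even if all $b_i=1$. Hence, unless P = NP, neither $z_{dyn}$ nor the congestion can be approximated in polynomial time within a constant factor below two.*

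**Theorem 2.** *The supremum of $z_{stat}/z_{dyn}$ over all instances with $z_{dyn}>0$ is two.*

**Corollary 1.** *For any facility types with nonnegative costs, the optimum of $NLP_{hose}$ is at most twice that of its dynamic version. Already for one facility type of unit capacity, with general hose bounds, this factor cannot be lowered, and the dynamic version is NP-hard to approximate within any constant factor below two.*

## 3 Three Lemmas

Expectations over a finite set are uniform unless another distribution is specified.

### 3.1 A two-prover game

Fix $d_0$ and $\varepsilon_0>0$. Call a $d_0$-regular graph *far* if every 3-coloring leaves at least an $\varepsilon_0$ fraction of its edges monochromatic. For $d_0=5$ and some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from far graphs [7, Proposition 15].

We use the symmetric game of [7], with an added expander step as in the fortification of games [17, 5].

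**Lemma 1.** *Fix $d_0,\varepsilon_0$, a number $\zeta\in(0,1)$ and an integer $L$. There are a constant $M$ and a fixed finite abelian group $\Sigma$ for which the following holds. From a $d_0$-regular graph $\Gamma$ one can construct in polynomial time a biregular bipartite multigraph on $\mathcal U\cup\mathcal V$ of bounded degree, and a map $\pi_a:\mathbb Z_M\to\Sigma$ for each of its links $a=(u,v)$.*

*Call $\sigma:\mathcal V\to\Sigma$ good at $u_0\in\mathcal U$ if for every $g\in\Sigma$ there is $P\in\mathbb Z_M$ with*

$$\pi_a(P)=\sigma(v)+g\quad\text{for all links }a=(u,v)\text{ with }\mathrm{dist}(v,u_0)\le L. \tag{3}$$

*(i) If $\Gamma$ is 3-colorable, a single $\sigma$ is good at every $u_0$. If $\Gamma$ has sufficiently large girth, every $u_0$ has a good $\sigma$.*

*(ii) Suppose that $\Gamma$ is far. Let $\varphi(u,P)\ge0$ satisfy $\sum_P\varphi(u,P)\le1$ for all $u$. Let $f_l(v)$ be the average of $\sum_{P:\pi_a(P)=l}\varphi(u,P)$ over the links $a=(u,v)$ at $v$. Then*

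$$\mathbb E_v\sum_{l\in\Sigma}f_l(v)^2\le\zeta\,\mathbb E_u\sum_P\varphi(u,P). \tag{4}$$

*Proof.* In the basic game, one prover receives a random edge of $\Gamma$ and colors its ends differently. The other receives a random end of that edge and colors it. They win if they agree. For a far graph the value is at most $1-\varepsilon_0/2$. By Raz's theorem [21], the $k_0$-fold parallel repetition has value at most $\zeta^2/4$ for some constant $k_0$. Let $\mathcal U$ and $\mathcal V$ be its two question sets, and let $\Sigma=\mathbb Z_3^{k_0}$.

Put on $\mathcal U$ a regular multigraph of constant degree whose nontrivial normalized eigenvalues have absolute value at most $\sqrt{\zeta/2}$ [4, Chapter 21]. Create a link $a=(u,v)$ for each expander step $u\to u_1$ followed by a question pair $(u_1,v)$. Call $u_1$ the *middle* of $a$.

All degrees are bounded. We can therefore greedily assign constantly many tags to $\mathcal U$ so that, for each $u_0$, distinct middles of the links in (3) have distinct tags. A *pattern* assigns to each tag one of the $6^{k_0}$ answers of the first prover. Identify the patterns with $\mathbb Z_M$ arbitrarily. Let $\pi_a(P)$ be the answer to $v$ implied by the answer that $P$ gives to the tag of $u_1$.

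For (i), a proper coloring of $\Gamma$ defines $\sigma$ coordinatewise. Shifting the colors in each coordinate by the corresponding entry of $g$ keeps them proper. Since the relevant tags are distinct, one pattern records the resulting answers. For a single $u_0$, only boundedly many edges of $\Gamma$ need to be properly colored, and they form a forest if the girth is large.

For (ii), let the first prover, on question $u_1$, choose a random expander neighbor $u$ and answer according to $P$ with probability $\varphi(u,P)$. Let the second prover answer $l$ with probability $f_l(v)$. Otherwise they abstain. They win with probability equal to the left side of (4), which is thus at most $\zeta^2/4$.

Put $\mu=\mathbb E_u\sum_P\varphi(u,P)$. By Jensen's inequality and expansion, the left side is also at most $\mathbb E_v(\sum_lf_l(v))^2\le\mu^2+\zeta\mu/2$. Use the first bound if $\mu\ge\zeta/2$, and the second otherwise. ∎

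### 3.2 Sets of words without approximate symmetries

A *point* is a triple $(\beta,j,o)\in[n]\times[m]\times[N]$, with *block* $\beta$ and *position* $j$. Given sets $X_1,\dots,X_n\subseteq[N]^m$ and $F\subseteq[n]$, put $X_F=\prod_{\beta\in F}X_\beta$. We call $x\in X_F$ a *word* and identify it with its set of $|F|m$ points $(\beta,j,x_{\beta j})$.

For $I\subseteq[m]$, let $x_I$ be the part of $x$ at positions in $I$. Let $\mathcal E_I$ be conditional expectation given $x_I$ under the uniform measure on $X_F$. Inner products and norms refer to this measure.

The next lemma concerns arbitrary ways of assigning partners $x'$ to words $x$. It says that, once a few random positions of $x$ are forgotten, almost no point of $x'\setminus x$ can be predicted. The proof uses the robust asymmetry of random hypergraphs (compare [18]) and an approximate Efron–Stein decomposition (compare [12]). We prove the forms that we need.

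**Lemma 2.** *For every integer $h\ge1$ and $\theta\in(0,1)$ there are integers $m_0,t$ such that the following holds for each fixed multiple $m\ge t$ of $m_0$. For large $n$ one can compute, in time polynomial in $n$, an integer $N\le\ln n$ that tends to infinity with $n$ and nonempty sets $X_1,\dots,X_n\subseteq[N]^m$ with the following property.*

*Let $|F|\le h$. Let $\varphi(x,x')\ge0$, where $x\in X_F$ and $x'$ ranges over all words with at most $h$ blocks. Suppose that*

$$\sum_{x'}\varphi(x,x')\le1\quad\forall x,\qquad \mathbb E_x\sum_{x'\supseteq z}\varphi(x,x')\le\frac N{|X_\beta|}\quad\forall\beta,\ z\in X_\beta. \tag{5}$$

*Put $\mu=\mathbb E_x\sum_{x'}\varphi(x,x')$, and for each point $\omega$ put $f_\omega(x)=\sum_{x':\,\omega\in x'\setminus x}\varphi(x,x')$. Then, for a uniformly random $t$-subset $T$ of $[m]$,*

$$\mathbb E_T\sum_\omega\|\mathcal E_{[m]\setminus T}f_\omega\|^2\le\theta m\mu. \tag{6}$$

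*Proof.* Set

$$m_0=\lceil200h^2/\theta\rceil,\quad t=\lceil m_0\ln(20h/\theta)\rceil,\quad k=m/m_0,\quad \kappa=hk+1,\quad r=8\kappa .$$

Then $k<r$ and $hr\le0.08\,\theta m$. Let $\tau=\theta/(20h2^m)$ and $\Lambda=2^{2^mhm/\tau}$. Choose a rational $\rho>0$ with $2^{m+2}\Lambda\rho/\tau\le\theta/(40h)$. Finally, let $N=\lceil(\ln n)^{1/\kappa}\rceil$. Asymptotic notation refers to $n\to\infty$ and is uniform in $F$ and $\varphi$.

A *face* is a set of $r$ points of one block at distinct positions. Give each face $J$ an independent bit $\xi_J$ that equals 1 with probability $\rho$. A partial word in one block is *valid* if all its faces have bit 1. Let $X_\beta$ be the set of valid full words of block $\beta$.

**Step 1: choosing the bits.** We impose two kinds of tests.

*Extension tests.* Take a block, a position $j$, and a family $\mathcal J$ of at most $2^{m+1}$ sets. Each set consists of $r-1$ points of the block at distinct positions other than $j$. The number of points $\omega$ of the block at position $j$ with $\xi_{J\cup\{\omega\}}=1$ for all $J\in\mathcal J$ must be within $N^{3/4}$ of $\rho^{|\mathcal J|}N$.

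Each block has $N^{O(1)}$ such tests. By Hoeffding's inequality, each fails with probability $\exp(-\Omega(N^{1/2}))$.

*List tests.* Take $F$ with $|F|\le h$ and a block $\beta$. For every $k$-set $I\subseteq[m]$ and every $z\in[N]^{F\times I}$, take a list $\mathcal L_I(z)$ of at most $hm/\tau$ points of block $\beta$. For $x$ in the cube $\mathcal C=[N]^{F\times[m]}$, let $Q_\beta(x)$ be the set of faces contained in $\bigcup_I\mathcal L_I(x_I)\setminus x$. Then $|Q_\beta(x)|\le\Lambda$.

Put $\deg J=\Pr_{x\in\mathcal C}[J\in Q_\beta(x)]$, and call $J$ *rare* if $\deg J\le N^{-6\kappa}$. The test requires

$$Z:=\mathbb E_{x\in\mathcal C}\Big[\mathbf 1[x\in X_F]\sum_{J\in Q_\beta(x)\text{ rare}}\xi_J\Big]\ \le\ \mathbb E_\xi Z+N^{-2\kappa}. \tag{7}$$

No face in $Q_\beta(x)$ is a face of $x$, so

$$\mathbb E_\xi Z\le\rho^{|F|\binom mr+1}\,\mathbb E_{x\in\mathcal C}|Q_\beta(x)|. \tag{8}$$

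Changing $\xi_J$ changes $Z$ by at most

$$c_J=\Lambda N^{-r}\,\mathbf 1[\text{the block of $J$ is in }F]+\deg J\cdot\mathbf 1[J\text{ is rare}].$$

Here $\sum_J c_J=O(1)$ and $\max_J c_J=O(N^{-6\kappa})$. McDiarmid's inequality [16] bounds the probability of an upward deviation $a$ by $\exp(-2a^2/\sum c_J^2)$. So the test fails with probability $\exp(-\Omega(N^{2\kappa}))=\exp(-\Omega(\ln^2n))$. The number of list tests is $n^{O(1)}\exp(O(N^{\kappa-1}\ln N))=n^{O(1)}$.

We choose the bits deterministically by pessimistic estimators [20], starting with $2n$ blocks. For a one-sided test $Z\le\mathbb EZ+a$, use

$$\exp\Big(\vartheta\big(\mathbb E[Z\mid\text{fixed bits}]-\mathbb EZ-a\big)+\frac{\vartheta^2}8\sum_{J\text{ not fixed}}c_J^2\Big),$$

where $\vartheta$ is $4a$ divided by our upper bound on $\sum c_J^2$. Treat an extension test as two one-sided tests. The estimator starts below the stated failure bound. It is a supermartingale by Hoeffding's lemma, and it ends above 1 if the test fails. It can be evaluated to polynomially many digits in polynomial time, because $Z$ has $N^{O(1)}$ monomials.

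The sum of the list estimators plus $1/n$ times the sum of the extension estimators is initially $o(1)$. Fix the bits one by one, keeping this sum below 1. Then every list test holds, and fewer than $n$ extension tests fail. Keep $n$ blocks that pass all their extension tests.

**Step 2: an operator inequality.** Consider one block, and put $N_I=N^{|I|}\rho^{\binom{|I|}r}$. Adding one point at a time, the extension tests show that a valid word on $I$ has $(1+o(1))N_{I'}/N_I$ valid extensions to any $I'\supseteq I$. In particular, $X_\beta\neq\emptyset$, and each valid value of $x_I$ has probability $(1+o(1))/N_I$.

We claim that, in operator norm,

$$\mathcal E_{I'}\mathcal E_I=\mathcal E_{I\cap I'}+o(1)\qquad\text{for all }I,I'\subseteq[m]. \tag{9}$$

View $\mathcal E_I\mathcal E_{I'}\mathcal E_I$ and $\mathcal E_{I\cap I'}$ as reversible Markov kernels on the valid words on $I$. Let two such words $z,z'$ agree exactly on $I\cap I'$.

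Count the words $w$ on $I'$ that agree with them there and make both $z\cup w$ and $z'\cup w$ valid. The only new faces common to these two requirements lie inside $w$. Adding one point at a time therefore gives

$$(1+o(1))\,\frac{N_{I\cup I'}^2N_{I\cap I'}}{N_I^2N_{I'}}$$

choices of $w$. Each contributes $(1+o(1))N_IN_{I'}/N^2_{I\cup I'}$ to the first kernel. So both kernels equal $(1+o(1))N_{I\cap I'}/N_I$ at $(z,z')$.

Such entries carry mass $1-O(1/N)$ in every row of the second kernel. Since both kernels are stochastic, corresponding rows differ by $o(1)$ in $\ell_1$. By reversibility, the difference has operator norm $o(1)$. This difference equals $(\mathcal E_{I'}\mathcal E_I-\mathcal E_{I\cap I'})^*(\mathcal E_{I'}\mathcal E_I-\mathcal E_{I\cap I'})$, which proves (9) for one block. Taking tensor products proves it on $X_F$.

Define the self-adjoint operators $\Pi_S=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\mathcal E_I$, so that $\mathcal E_I=\sum_{S\subseteq I}\Pi_S$. Expanding the square and using (9) gives $\Pi_S^2=\Pi_S+o(1)$. Hence the eigenvalues of $\Pi_S$ are at least $-o(1)$.

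In the operator $\mathcal T=\mathbb E_T\,\mathcal E_{[m]\setminus T}$, the coefficient of $\Pi_S$ is $\Pr[T\cap S=\emptyset]$. For $|S|>k$ this is at most $e^{-t/m_0}\le\theta/(20h)$. In $\sum_{|I|=k}\mathcal E_I$, every $\Pi_S$ with $|S|\le k$ has coefficient at least 1. Therefore every function $f$ satisfies

$$\langle f,\mathcal Tf\rangle\le\sum_{|I|=k}\|\mathcal E_If\|^2+\Big(\frac\theta{20h}+o(1)\Big)\|f\|^2. \tag{10}$$

**Step 3: predictable points.** Given $\varphi$, define for $|I|=k$

$$\mathcal L_I(x_I)=\{\omega:\mathcal E_If_\omega(x)\ge\tau\},\qquad \mathcal L(x)=\bigcup_I\mathcal L_I(x_I).$$

Since $k<r$, every value of $x_I$ is valid, so these lists are defined on the whole cube. Since $\sum_\omega f_\omega\le hm$, each has at most $hm/\tau$ points. Their restrictions to a block $\beta$ form one of the list tests, and $\sum_\beta|Q_\beta(x)|\le\Lambda$.

Call $(x,x')$ *bad* if $x'$ contains a face from some $Q_\beta(x)$. Let $\mu_{bad}$ be the contribution of the bad pairs to $\mu$. We show that

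$$\mu_{bad}\le\theta\mu/(20h). \tag{11}$$

This is trivial if all lists are empty, so suppose that they are not. Wherever $\mathcal L_I(x_I)\neq\emptyset$, the conditional mean of $\sum_{x'}\varphi(x,x')$ given $x_I$ is at least $\tau$. Each value of $x_I$ has probability $(1+o(1))N^{-|F|k}$. Hence

$$\mu\ge\tau N^{1-\kappa}/2,\qquad \Pr_{x\in\mathcal C}[\mathcal L(x)\ne\emptyset]\le2^{m+1}\mu/\tau .$$

At most $\Lambda N^{6\kappa}$ faces are not rare. A fixed face lies in an $O(N^{-r})$ fraction of the words of its block. By the second condition in (5), these faces contribute $O(N^{6\kappa+1-r})=O(N^{-\kappa})$ to $\mu_{bad}$.

For the rare faces, use the first condition in (5) and sum (7) and (8) over the $O(N^{\kappa-1})$ blocks that occur in the lists. Since $|X_F|/|\mathcal C|=(1+o(1))\rho^{|F|\binom mr}$, these faces contribute at most $2^{m+2}\Lambda\rho\mu/\tau+O(N^{-\kappa})$. As $N^{-\kappa}=o(\mu)$, the choice of $\rho$ gives (11).

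**Step 4: conclusion.** Write $f_\omega=f'_\omega+f''_\omega$, where $f'_\omega(x)=f_\omega(x)\mathbf 1[\omega\in\mathcal L(x)]$. All these functions take values in $[0,1]$.

If $(x,x')$ is not bad, each block of $x'$ has fewer than $r$ points in $\mathcal L(x)\setminus x$. So

$$\sum_\omega\langle f'_\omega,\mathcal Tf'_\omega\rangle\le\sum_\omega\mathbb Ef'_\omega\le hr\mu+hm\mu_{bad}\le0.13\,\theta m\mu .$$

For $|I|=k$ we have $\|\mathcal E_If''_\omega\|^2\le\langle f''_\omega,\mathcal E_If_\omega\rangle\le\tau\,\mathbb Ef_\omega$. Thus (10) gives

$$\sum_\omega\langle f''_\omega,\mathcal Tf''_\omega\rangle\le\Big(2^m\tau+\frac\theta{20h}+o(1)\Big)hm\mu=(0.1+o(1))\,\theta m\mu .$$

The left side of (6) equals $\sum_\omega\langle f_\omega,\mathcal Tf_\omega\rangle$. Since $\mathcal T$ is positive semidefinite, this is at most twice the sum of the two bounds. ∎

### 3.3 From average balance to feasibility

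Feasibility requires a guarantee for every commodity, whereas (4) and (6) are averages. We can pass from one to the other because both bounds are proportional to the mass $\mu$, however small it is.

**Lemma 3.** *Let finitely many items $\iota$ have masses $\mu_\iota>0$. Each item chooses a random bin and then a random exit of that bin. Bin $q$ has a weight $w_q>0$ and a probability distribution $\nu_q$ on its finitely many exits. Given that $\iota$ chooses $q$, its exit has density $Z_{\iota q}$ with respect to $\nu_q$. Put $\mu_{\iota q}=\mu_\iota\Pr[\iota\text{ chooses }q]/w_q$.*

*Suppose that $\sum_\iota\mu_{\iota q}\le1$ and $\mathbb E_{\nu_q}Z_{\iota q}^2\le\Theta$ always hold. Suppose also that every set $R$ of items, with total mass $\mu(R)$, satisfies*

$$\sum_qw_q\operatorname{Var}_{\nu_q}\Big(\sum_{\iota\in R}\mu_{\iota q}Z_{\iota q}\Big)\le\frac{\varepsilon^5}\Theta\,\mu(R). \tag{12}$$

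*Then each item can reject outcomes of total probability at most $2\varepsilon$ so that the accepted mass on every exit $\chi$ of every bin $q$ is at most $(1+\varepsilon)w_q\nu_q(\chi)$.*

*Proof.* Call $q$ *uneven for $R$* if its variance in (12) exceeds $\varepsilon^4/\Theta$. These bins have total weight at most $\varepsilon\mu(R)$, so they receive at most that much mass. Hence a nonempty $R$ contains an item that chooses a bin uneven for $R$ with probability at most $\varepsilon$.

Starting with all items, repeatedly remove such an item. This gives a chain $R_1\supset R_2\supset\dots\supset\emptyset$. Let $R_q$ be the first set in the chain for which $q$ is not uneven. An item outside $R_q$ rejects $q$. The item removed from $R_l$ thereby rejects only bins uneven for $R_l$, which have probability at most $\varepsilon$.

Let $O_q$ be the set of exits at which $\sum_{\iota\in R_q}\mu_{\iota q}Z_{\iota q}>1+\varepsilon$. Chebyshev's inequality gives $\nu_q(O_q)\le\varepsilon^2/\Theta$. By Cauchy–Schwarz, an item in bin $q$ chooses an exit in $O_q$ with probability at most $\varepsilon$. Reject these outcomes too. ∎

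## 4 The Network

### 4.1 Construction

Let $1/\varepsilon\ge20$ be an integer. Apply Lemma 1 to $\Gamma$ with $L=4/\varepsilon$ and $\zeta=\varepsilon^7$.

The blocks are the $n=|\mathcal U|M^2$ triples $(u_0,\alpha_+,\alpha_-)\in\mathcal U\times\mathbb Z_M^2$. The *pattern* of such a block is $\alpha_++\alpha_-$. For $z\in\mathcal U\cup\mathcal V$, a sign $s$ and $\alpha\in\mathbb Z_M$, put

$$F(z,s,\alpha)=\{(u_0,\alpha_+,\alpha_-):\ \alpha_s=\alpha,\ \mathrm{dist}(z,u_0)\le L\}.$$

These sets have size at most a constant $h$. Since $L$ is even, $F(v,s,\alpha)\subseteq F(u,s,\alpha)$ for every link $(u,v)$. For $B\subseteq\Sigma$, let $F(v,s,\alpha,B)$ consist of the blocks of $F(v,s,\alpha)$ whose pattern $P$ satisfies $\pi_a(P)\notin B$ for all links $a$ at $v$.

Choose an integer $K$ with $16h/K^2\le\varepsilon$, and put $\Theta=\exp(K^2h)$ and $\theta=\varepsilon^5/(2\Theta^2)$. Take $m_0$ and $t$ from Lemma 2. Then choose a square multiple $m$ of $m_0$ so large that, with $\gamma=K/\sqrt m$,

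$$m\ge4t,\qquad 2ht\le\theta m,\qquad\gamma<1,\qquad\gamma m>4Lt. \tag{13}$$

Take the sets $X_\beta$ from Lemma 2. We may assume that $n$ is large, by replacing $\Gamma$ with disjoint copies of itself.

Let $H$ be a multiset of maps $\chi$ from the points to $\{\pm1\}$ whose values are uniform and $3hm$-wise independent. Such an $H$ can be constructed in polynomial time [2].

The network has four layers. Its nodes and edges are those used with positive probability by the following *reference walk*.

1. Choose $u,s,\alpha$ and then $x\in X_{F(u,s,\alpha)}$ uniformly. Start at the *terminal* $(u,s,\alpha,x)$.
2. Choose a link $(u,v)$ at $u$ uniformly. Move to the *junction* $(v,s,\alpha,x|_{F(v,s,\alpha)})$.
3. Choose $B\subseteq\Sigma$ by including each element independently with probability $\varepsilon$, and choose a uniform $t$-set $T\subseteq[m]$. Let $A$ consist of the points of $x$ with block in $F(v,s,\alpha,B)$ and position outside $T$. Move to the *port* $(v,s,\alpha,B,T,A)$.
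4. Move to the *hub* $\chi\in H$ with probability $|H|^{-1}\prod_{\omega\in A}(1+\gamma s\chi_\omega)$.

Let $b_i$ be the probability of starting at terminal $i$, and let $\bar y_e$ be the probability of using edge $e$. Each of the three edge layers has total capacity 1. The network is connected, and for fixed $\varepsilon$ it is computable in polynomial time.

Informally, a port is joined mainly to hubs that are biased toward its own sign on its points. Two ports with opposite signs and the same word in a common block therefore share almost no hub capacity. Their traffic has to drop that block through a suitable set $B$. The game decides whether these sets can be used evenly.

### 4.2 Routing when the graph is far

**Proposition 2.** *If $\Gamma$ is far, then $y^0:=\dfrac{(1+\varepsilon)^2}{1-8\varepsilon}\,\bar y\in Y_{dyn}$.*

*Proof.* Fix $d\in D_{hose}$. We route each pair along two random half-paths that meet at a hub. We choose them in two stages and apply Lemma 3 at each stage.

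**Stage 1: junctions.** The items are the ordered pairs $(i,j)$ with $d_{ij}>0$, and their masses are $d_{ij}$. Let $\alpha$ and $\alpha'$ be the third components of $i$ and $j$. The item chooses a link $a=(u,v)$ and a junction $q$ as the reference walk does from $i$. It then chooses $B$ as the reference walk does, but conditioned on $\pi_a(\alpha+\alpha')\in B$.

The bins are the junctions, weighted by their reference probabilities $w_q$. The exits are the sets $B$, with their reference distribution. The hose constraints give $\sum_\iota\mu_{\iota q}\le1$. Each density is a mixture of the functions $\mathbf 1[l\in B]/\varepsilon$, so its second moment is at most $1/\varepsilon$.

For a set $R$ of items, let $\varphi(i,P)$ be the sum of $d_{ij}/b_i$ over the $(i,j)\in R$ with $\alpha+\alpha'=P$. Then

$$\sum_{\iota\in R}\mu_{\iota q}Z_{\iota q}=\frac1\varepsilon\sum_lf_l(q)\mathbf 1[l\in B],\qquad f_l(q)=\mathbb E\Big[\sum_{P:\pi_a(P)=l}\varphi(i,P)\ \Big|\ q\Big],$$

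where the expectation is over the reference walk. The variance is at most $\varepsilon^{-1}\sum_lf_l(q)^2$.

We may generate the reference walk by first drawing a word $\hat x$ on all $n$ blocks and then restricting it. For fixed $(s,\alpha,\hat x)$, the terminal depends only on $u$, so (4) applies. The junction is a function of $(s,\alpha,\hat x,v)$. Jensen's inequality now gives

$$\sum_qw_q\sum_lf_l(q)^2\le\varepsilon^7\mu(R).$$

Thus (12) holds with $1/\varepsilon$ in place of $\Theta$. After the rejections of Lemma 3, the mass on each $(q,B)$ is at most $1+\varepsilon$ times its reference probability.

**Stage 2: hubs.** The two ends of a pair make their Stage 1 choices independently. The new items are the tuples $(i,j,q,B,q',B')$ of positive probability in which both choices were accepted. The mass of an item is $d_{ij}/(1+\varepsilon)$ times that probability. Reversing an item gives an item of the same mass.

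An item has a *class* $c=(v,s,\alpha,B)$ and a word $x\in X_{F(c)}$, obtained by restriction. Its other end has a class $c'=(v',s',\alpha',B')$ and a word $x'\in X_{F(c')}$. Let $w_c$ be the reference probability of $c$. By Stage 1,

$$\text{the items with given }(c,x)\text{ have total mass at most }w_c/|X_{F(c)}|. \tag{14}$$

By symmetry, the same holds for $(c',x')$.

If $s\ne s'$, then $F(c)\cap F(c')=\emptyset$. Indeed, a common block would have pattern $\alpha+\alpha'$, and the choice of $B$ removed all such blocks from $F(c)$.

The two ends choose $T$ and $T'$ independently and reach ports with point sets $A$ and $A'$. They meet at the hub $\chi$ with probability

$$\frac1{|H|}\prod_{\omega\in A}(1+\gamma s\chi_\omega)\prod_{\omega\in A'\setminus A}(1+\gamma s'\chi_\omega).$$

These probabilities sum to 1. They are symmetric in the two ends, because $s=s'$ or $A\cap A'=\emptyset$.

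We apply Lemma 3 with the ports as bins and the hubs as exits, using the reference weights and distributions. Its first hypothesis follows from (14). At a port with point set $A$, the density of an item is

$$Z=\mathbb E_{T'}\prod_{\omega\in A'\setminus A}(1+\gamma s'\chi_\omega).$$

For two items at this port, possibly equal, $3hm$-wise independence gives

$$\mathbb E\,Z_1Z_2\le\exp\big(\gamma^2|(x_1'\cap x_2')\setminus A|\big)\le\Theta .$$

Since $\exp(K^2z)\le1+\Theta z$ for $0\le z\le h$, and $|x_1\setminus A|,|x_2\setminus A|\le ht$, we obtain

$$\operatorname{Cov}(Z_1,Z_2)\le\frac\Theta m\Big(|(x'_1\setminus x_1)\cap(x_2'\setminus x_2)|+2ht\Big). \tag{15}$$

Fix a set $R$ of items and a class $c$. Let $\varphi(x,x')$ be $|X_{F(c)}|/w_c$ times the mass of the items in $R$ with class $c$ and words $x,x'$. The first condition in (5) is (14). For the second, (14) at the other end gives, for $z\in X_\beta$,

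$$\mathbb E_x\sum_{x'\supseteq z}\varphi(x,x')\le\frac1{|X_\beta|}\sum_{c':\,\beta\in F(c')}\frac{w_{c'}}{w_c}\le\frac N{|X_\beta|}.$$

The last step holds for large $n$, because the sum has boundedly many bounded terms.

Let $f_\omega$ be as in Lemma 2. By (15), the variance in (12) at a port $q$ of class $c$ is at most

$$\frac\Theta m\Big(\sum_\omega(\mathcal E_{[m]\setminus T}f_\omega)^2+2ht\sum_{\iota\in R}\mu_{\iota q}\Big),$$

where the conditional expectations are evaluated at $A$. Sum this over all ports with their weights. By (6) and (13), the result is at most $2\Theta\theta\mu(R)=\varepsilon^5\mu(R)/\Theta$. So Lemma 3 applies.

**The resulting flow.** Each end rejects with probability at most $2\varepsilon$ at each stage. Every pair therefore keeps at least a $1-8\varepsilon$ fraction of its demand. The surviving loads on the three edge layers are at most $\bar y$, $(1+\varepsilon)\bar y$ and $(1+\varepsilon)^2\bar y$, respectively. Scaling each pair's flow up to its full demand proves the proposition. ∎

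### 4.3 Long demands

Call the edge between a port $(v,s,\alpha,B,T,A)$ and a hub $\chi$ *aligned* if, for every block $\beta\in F(v,s,\alpha,B)$,

$$s\sum_{\omega\in A\text{ in block }\beta}\chi_\omega\ \ge\ \gamma m/2 .$$

In the reference walk, the left side has mean $\gamma(m-t)\ge3\gamma m/4$ and variance at most $m$. By Chebyshev's inequality, the edges that are not aligned have total capacity at most $16h/K^2\le\varepsilon$ in $\bar y$.

For $\sigma:\mathcal V\to\Sigma$, define lengths $\ell^\sigma$ and costs $p$ as follows.

| Edge | $\ell^\sigma_e$ | $p_e$ |
|---|---|---|
| terminal to junction | $\varepsilon$ | $\varepsilon$ |
| junction to port $(v,s,\alpha,B,T,A)$ | $\varepsilon+4\cdot\mathbf 1[\sigma(v)\in B]$ | $\varepsilon+4\lvert B\rvert/\lvert\Sigma\rvert$ |
| port to hub, aligned | $1$ | $1$ |
| port to hub, not aligned | $4$ | $4$ |

The costs do not depend on $\sigma$, and

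$$p=\mathbb E_{g\in\Sigma}\,\ell^{\sigma+g}\quad\text{for every }\sigma,\qquad p\cdot\bar y\le1+9\varepsilon. \tag{16}$$

**Proposition 3.** *Let $\sigma$ be good at $u_0$, and let $g\in\Sigma$. There is a demand $d^{u_0,g}\in D_{hose}$ of total value $1/(2|\mathcal U|)$ that uses only terminals with first component $u_0$, and only pairs at $\ell^{\sigma+g}$-distance at least 4.*

*Proof.* Take $P$ from (3). For each $\alpha$, put $\beta=(u_0,\alpha,P-\alpha)$. Each terminal $i=(u_0,+,\alpha,x)$ divides $b_i$ equally among the terminals $j=(u_0,-,P-\alpha,x')$ with $x'_\beta=x_\beta$. This meets the hose bounds on both sides with equality, so the total value is as stated.

Suppose that such a pair is joined by a path of length less than 4. Signs change only at hubs, and passing through a hub costs at least 2. So the path visits exactly one hub $\chi$, through aligned edges. It has fewer than $L$ other edges, and each of its ports satisfies $\sigma(v)+g\notin B$.

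Consider the part from $i$ to $\chi$. All its nodes before the hub have sign $+$, third component $\alpha$, and first component within distance $L$ of $u_0$. Its terminals and junctions therefore hold the block $\beta$. By (3), so do its ports.

The word in block $\beta$ changes only at ports, and in at most $t$ positions at each. So the points of block $\beta$ at the last port and the points of $x_\beta$ have symmetric difference of size at most $2Lt$. Alignment and (13) give

$$\sum_{\omega\in x_\beta}\chi_\omega\ge\gamma m/2-2Lt>0 .$$

The same argument from $j$ shows that this sum is negative, a contradiction. ∎

### 4.4 Proofs of the main results

By (16), $p\cdot y^0\le(1+9\varepsilon)(1+\varepsilon)^2/(1-8\varepsilon)$. This bound tends to 1 as $\varepsilon\to0$.

*Proof of Theorem 1.* Let $\Gamma$ be 5-regular. If $\Gamma$ is far, Proposition 2 gives (a).

If $\Gamma$ is 3-colorable, take a $\sigma$ that is good everywhere. For each $g$, the demand $\sum_{u_0}d^{u_0,g}$ belongs to $D_{hose}$ and has total value $1/2$. By (1) and Proposition 3, every $y\in Y_{dyn}$ satisfies $\ell^{\sigma+g}\cdot y\ge2$. Averaging over $g$ gives $p\cdot y\ge2$. For small $\varepsilon$ this implies (b).

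The congestion of $y^0$ is at most 1 in case (a) and at least $2-\eta$ in case (b).

To obtain unit bounds, let $C=\lceil1/(\varepsilon\min_ib_i)\rceil$, which is polynomially bounded. Attach $\lceil Cb_i\rceil$ leaves to each terminal $i$ by edges of cost 0 and capacity 1. Make these leaves the only terminals, each with bound 1. The demands that they induce between the old terminals form the hose polytope with bounds $\lceil Cb_i\rceil\in[Cb_i,(1+\varepsilon)Cb_i]$. Thus the capacities $(1+\varepsilon)Cy^0$ suffice if $\Gamma$ is far, while $z_{dyn}\ge2C$ if $\Gamma$ is 3-colorable. ∎

*Proof of Theorem 2.* There are 18-regular graphs of arbitrarily large girth whose nontrivial normalized eigenvalues have absolute value at most $\lambda_0=2\sqrt{17}/18<1/2$ [14]. If a 3-coloring has classes of densities $\mu_1,\mu_2,\mu_3$, its fraction of monochromatic edges is at least

$$\sum_l\mu_l^2-\lambda_0\Big(1-\sum_l\mu_l^2\Big)\ge\frac{1-2\lambda_0}3 .$$

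So these graphs are far for a fixed $\varepsilon_0>0$. Let $\Gamma$ be one of sufficiently large girth. Proposition 2 gives $z_{dyn}\le p\cdot y^0$.

By Lemma 1(i), each $u_0$ has a good labeling $\sigma_{u_0}$. Put $\ell^{u_0,g}=\ell^{\sigma_{u_0}+g}$, and take $d^{u_0,g}$ from Proposition 3. For each edge $e$, the identity in (16) shows that

$$\sum_{u_0}\mathbb E_g\Big[\frac{\ell^{u_0,g}_e}{p_e}\,d^{u_0,g}\Big]\in D_{hose},$$

because each summand is a convex combination of hose demands and different summands use disjoint sets of terminals.

Let $y\in Y_{stat}$, with unit flows $f^{ij}$. Apply the capacity constraint of each edge $e$ to this demand, multiply by $p_e$, and sum over $e$. We get

$$p\cdot y\ \ge\ \sum_{u_0}\mathbb E_g\sum_{\{i,j\}}d^{u_0,g}_{ij}\sum_e\ell_e^{u_0,g}|f^{ij}_e|\ \ge\ |\mathcal U|\cdot\frac1{2|\mathcal U|}\cdot4=2 .$$

Hence $z_{stat}\ge2$. Letting $\varepsilon\to0$ and using Proposition 1 proves the theorem. ∎

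*Proof of Corollary 1.* By Proposition 1, doubling the number of facilities of every type turns a dynamic solution into a static one.

For the lower bounds, take one facility type with capacity 1 and cost $p_e$, and multiply the hose bounds in the instances above by an integer $C$. For either routing model, rounding up shows that the integer optimum lies between $Cz$ and $Cz+\sum_ep_e$, where $z$ is the original continuous optimum. Choosing $C\ge\sum_ep_e/\varepsilon$ preserves both gaps up to $O(\varepsilon)$. ∎

## 5 Conclusion

We have determined the cost of avoiding metric inequalities under symmetric hose demands in undirected networks. The decomposed formulation loses a factor of exactly two in the worst case, with continuous or modular capacities. Unless P = NP, no class of routings that can be optimized in polynomial time has a better constant guarantee for linear cost or congestion. This applies in particular to affine routing [19]. Theorem 1 also shows that separating the inequalities (1) is NP-hard even when the given capacities are either feasible or too small by a factor close to two.

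Our networks are very large for small $\varepsilon$, so the results do not predict the size of the gap on practical instances. They also leave open whether restricted topologies, such as planar networks, admit a factor below two.
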